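# A Tight Worst-Case Trade-off Between Projections and Multiplier Updates in High-Dimensional Exterior Penalty Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the ill-conditioning of exterior penalty methods can be overcome without Lagrange multipliers. A smooth, strongly convex function is minimized under a constraint $Lx\in C$, where the convex set $C$ is accessed only through its projection. The constraint satisfies a linear independence condition with constant $\kappa\ge 2$, and the dimension is unrestricted. A pure penalty method projects only points of the form $Lx$, and a multiplier update enlarges the subspace from which points are projected. For deterministic methods with at most $J$ updates, we prove that the worst-case number of projections needed to reach normalized distance $\varepsilon\le 300^{-(J+1)}$ from the solution is of order
$$(J+1)\sqrt{\kappa}\;\varepsilon^{-1/(2J+2)},$$
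with constants depending only on the condition number of the cost function. Pure penalty methods thus need of the order of $\sqrt{\kappa/\varepsilon}$ projections, whereas $O(\sqrt\kappa\log(1/\varepsilon))$ suffice with logarithmically many updates. The lower bound allows unlimited memory, derivatives of every order, and exact searches in subspaces of fixed dimension. Without the factor $J+1$, it also holds for randomized methods.

**Keywords** constrained optimization · exterior penalty method · method of multipliers · subspace acceleration · Majorization-Minimization · oracle complexity

## 1 Introduction

Variational models in image recovery often take the form
$$\underset{x\in\mathbb R^N}{\text{minimize}}\;\; F(x)\quad\text{subject to}\quad Lx\in C, \tag{1}$$
where $F$ is smooth, $L\in\mathbb R^{P\times N}$, and $C\subseteq\mathbb R^P$ is closed and convex. Typically, one can project onto $C$ but not onto $L^{-1}(C)$. The exterior penalty approach [8] then minimizes
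$$F(x)+\frac{\gamma}{2}\,\mathrm d_C^2(Lx) \tag{2}$$
for increasing values of $\gamma$. This opens the problem to every tool of smooth unconstrained optimization, at the price of a condition number which grows with $\gamma$.

There are two remedies. The first keeps (2) and improves the way it is minimized. The P-MMS algorithm of Chouzenoux, Martin and Pesquet [7] is a good example. It combines Majorization-Minimization (MM) steps in a subspace, majorants valid on a trust region, and a warm start extrapolated in $1/\gamma$. Its authors report that it outperforms primal-dual splitting on two imaging problems, and they leave its convergence rate open. The second remedy is the method of multipliers [11,19], which replaces $Lx$ in (2) by $Lx+\lambda/\gamma$ and updates $\lambda$ from time to time.

The experiments in [7] raise a basic question. Can subspaces, curvature information and extrapolation take the place of multipliers? If not, how many multiplier updates are needed?

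Existing comparisons concern particular algorithms. Bertsekas [2,3] and Rockafellar [20] showed that, under regularity assumptions, each multiplier update divides the error by a factor of order $\gamma$. Upper bounds on the number of inner iterations are known for penalty methods [9,13] and for augmented Lagrangian methods [14,22]. Pang [18] gave slow examples for Haugazeau's projection method. None of these results excludes a better way of using the penalty function.

Lower bounds for whole classes of algorithms exist too. Those of Ouyang and Xu [17] and of Salim et al. [21] count matrix products, and apply whether or not multipliers are used. In fact, for affine constraints, the optimal linearly convergent algorithm of [21] accesses the constraint only through the gradient of the quadratic penalty. A recent lower bound on the number of projections [24] concerns nonconvex cost functions. To our knowledge, no lower bound separates penalty methods from multiplier methods in the projection model, or accounts for the number of updates.

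Our starting point is that a method based on (2) only projects points of $\operatorname{ran}L$, whereas each multiplier adds one direction to the subspace from which points are projected. We take the number $J$ of such enlargements as the definition of the number of updates, and place no restriction on computation or memory. We consider strongly convex problems satisfying a linear independence condition with constant $\kappa\ge2$ (Assumptions 1 and 2). Our contributions are as follows.

1. For $\varepsilon\le300^{-(J+1)}$, a deterministic method needs more than $\frac1{25}(J+1)\sqrt\kappa\,\varepsilon^{-1/(2J+2)}$ projections to guarantee an error at most $\varepsilon$. The hard instances have $F=\frac12\|\cdot-z\|^2$, $L^\top L=\mathrm I_N$, a compact set $C$, and a dimension proportional to this bound. In higher dimension, the bound extends to randomized methods without the factor $J+1$.
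2. An inexact method of multipliers matches the deterministic bound, up to a factor depending only on the condition number of $F$.

In this model, the optimal exponents of $1/\varepsilon$ with zero, one, two, … updates are therefore $1/2,\ 1/4,\ 1/6,\dots$ In particular, no choice of subspaces, penalty schedule or warm start gives P-MMS a dimension-free linear rate on this class.

The main contribution is the lower bound. It uses the resisting oracle and staggered offsets of Nemirovski and Yudin [15], local oracles as in [10], and random rotations as in [5,23]. The new ingredient is a family of inequalities that screen one another as long as the projected point stays in a given subspace. The upper bound combines the classical multiplier estimate with known accelerated gradient schemes.

Section 2 specifies the problem and Section 3 the class of methods. The lower bound is proved in Section 4. Section 5 gives the matching algorithm and the resulting trade-off.

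## 2 Considered optimization problem

### 2.1 Notation and definitions

All spaces carry the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and matrices carry the spectral norm. For a nonempty closed convex set $C$, we write $\operatorname{proj}_C$ for the projection, $\mathrm d_C$ for the distance, and $N_C(p)$ for the normal cone at $p\in C$. Recall that $N_C$ is monotone and that
$$\nabla\big(\tfrac12\mathrm d_C^2\big)(y)=y-\operatorname{proj}_C(y)\in N_C(\operatorname{proj}_C(y)).$$
Two maps have the same *germ* at $y$ if they coincide on a neighborhood of $y$. The germ determines the value at $y$ and all classical or generalized derivatives there.

### 2.2 Optimization problem

Let $\beta\ge1$ and $\kappa\ge1$. We make two assumptions on (1).

**Assumption 1.**

(i) *$F$ is $1$-strongly convex with a $\beta$-Lipschitz gradient, $\|L\|\le1$, and $C$ is nonempty, closed and convex.*

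(ii) *There exist $\widehat x\in L^{-1}(C)$ and $\widehat\lambda\in N_C(L\widehat x)$ such that $\nabla F(\widehat x)+L^\top\widehat\lambda=0$. Moreover, $\|\nabla F(\widehat x)\|\le1$.*

The point $\widehat x$ is the unique solution to (1). The constants equal to $1$ fix the scale. In particular, $\widehat x$ lies within distance $1$ of the unconstrained minimizer of $F$.

**Assumption 2.** *Let $V$ be the linear span of the cones $N_C(p)$ with $p\in C$ and $\|p-L\widehat x\|\le1$. Then*
$$(\forall v\in V)\quad \|v\|^2\le\kappa\,\|L^\top v\|^2. \tag{3}$$

This is a quantitative form of the linear independence constraint qualification. It holds for every $C$ if $LL^\top\succeq\kappa^{-1}\mathrm I_P$. If $C$ is a polyhedron with normals $c_i$, it holds for some $\kappa$ whenever the inequalities that are active somewhere within distance $1$ of $L\widehat x$ have linearly independent gradients $L^\top c_i$.

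We denote by $\mathcal P(\kappa,\beta)$ the class of triples $(F,L,C)$, in all dimensions, which satisfy Assumptions 1 and 2. The goal is to find $x$ such that $\|x-\widehat x\|\le\varepsilon$. This point need not be feasible.

## 3 Penalty methods with a budget of multiplier updates

Fix an integer $d\ge1$.

**Definition 1** Let $K\ge1$ and $J\ge0$ be integers. A *$(K,J)$-method* knows $F$, $L$, $\kappa$ and $\beta$, and learns about $C$ in $K$ rounds.

In round $k$, it selects a linear subspace $Y_k\subseteq\mathbb R^P$ of dimension at most $d$, and receives the germ of $\operatorname{proj}_C$ at every point of $Y_k$. Set
$$Z_0=\operatorname{ran}L,\qquad Z_k=Z_{k-1}+Y_k .$$
Round $k$ is a *multiplier update* if $Z_k\ne Z_{k-1}$. At most $J$ rounds may be updates. After round $K$, the method outputs a point $x^{\rm out}\in\mathbb R^N$.

For a deterministic method, $Y_k$ and $x^{\rm out}$ are arbitrary functions of the known data and the previous answers. A randomized method also uses an independent random seed, and is assumed to be measurable.

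We may suppose that both budgets are respected for every sequence of answers, since a method about to exceed one can be stopped. Computing a single projection $\operatorname{proj}_C(y)$ takes one round, with $Y_k=\mathbb Ry$.

**Example 1**

(i) Every method that accesses $C$ only through the values and derivatives of $x\mapsto\mathrm d_C^2(Lx)$, or through the points $\operatorname{proj}_C(Lx)$, has $J=0$. This includes conjugate gradient, quasi-Newton, semismooth Newton and trust-region solvers for (2), with any schedule for $\gamma$ and any extrapolation. It also includes the CQ algorithm [4], distance majorization [6] applied to (2), and outer approximation methods built on these projections.

(ii) Minimizing (2) exactly over an affine subspace of dimension less than $d$ takes one round and no update.

(iii) The method of multipliers, started from $\lambda_0=0$, projects points of the form $Lx+\lambda_j/\gamma$. With multipliers $\lambda_0,\dots,\lambda_J$, it makes at most $J$ updates, however often $\gamma$ changes.

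## 4 Lower complexity bound

### 4.1 Description of the hard instances

Throughout this section, $K$, $J$ and $\kappa>1$ are fixed, together with real numbers $\theta$ and $n$ such that
$$0<\theta\le\tfrac14,\qquad n\ge1,\qquad 27\,n^2\theta\le\kappa-1. \tag{4}$$
Set $\alpha=\sqrt{\kappa-1}/3$, so that $3n^2\theta\le\alpha^2$. For every integer $i\ge1$, define
$$\delta_i=\theta\sqrt{2n}\,\exp(-i/n),\qquad g_i=\frac2\alpha\sum_{l\ge i}\delta_l^2, \tag{5}$$
and let $g_\infty=0$.

We take $P=2N$ and $Lx=(x,0)$, and identify $\mathbb R^N$ with $X=\operatorname{ran}L$. Then $L^\top$ is the orthogonal projection onto $X$. An instance is determined by a number $\xi>0$, *lengths* $k_0,\dots,k_J\in\{0,\dots,K\}$, and an orthonormal family $\mathcal F$ consisting of
$$f_0,\dots,f_{J+1}\in X,\qquad u_{j,i}\in X\ \ (0\le j\le J,\ 1\le i\le k_j),\qquad w_0,\dots,w_J\in X^\perp .$$
For $0\le j\le J$, let $\theta_j=\theta\exp(-k_j/n)$ and
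$$\begin{aligned}
c_{j,i}&=f_j+\delta_i\,u_{j,i}+(\alpha-g_i)\,w_j, & b_i&=i\,\xi \qquad(1\le i\le k_j),\\
c_{j,\infty}&=f_j-\theta_j\,f_{j+1}+\alpha\,w_j, & b_\infty&=(K+1)\,\xi .
\end{aligned} \tag{6}$$
The indices $(j,i)$, including those with $i=\infty$, are ordered lexicographically. The instance is
$$F(x)=\tfrac12\|x-f_0\|^2,\qquad C=\big\{y\in\mathbb R^{2N}\ \big|\ \|y\|\le3,\ \ \langle c_{j,i},y\rangle\le b_i\ \text{ for all }(j,i)\big\}. \tag{7}$$

The inequalities form $J+1$ blocks. Within block $j$, only the last one involves $f_{j+1}$, and an accurate solution requires finding $f_{J+1}$. The normals in a block are tilted out of $X$ by amounts $\alpha-g_i$ that increase with $i$. Projecting onto the early inequalities moves a point along $-w_j$, which relaxes the later ones even more. As a result, a round uncovers at most one new inequality of the block until the method projects points with a component along $w_j$. That requires a multiplier update.

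The following estimates are proved in the appendix.

**Lemma 1** *Under (4), for every $i\ge1$ and $j\in\{0,\dots,J\}$,*
$$\text{(a)}\ \ g_i\le\frac\alpha2,\qquad \text{(b)}\ \ \sum_{l\ge1}\frac{g_l^2}{\delta_l^2}\le\alpha^2,\qquad \text{(c)}\ \ \theta_j^2\sum_{l=1}^{k_j}\frac1{\delta_l^2}\le1 .$$

### 4.2 Properties of the instances

We first check that the instances are well conditioned.

**Lemma 2** *Every $v$ in the span of the vectors (6) satisfies $\|v\|^2\le\kappa\|L^\top v\|^2$.*

*Proof.* Write $v=\sum_{j=0}^J\big(\mu_jc_{j,\infty}+\sum_{i=1}^{k_j}\lambda_{j,i}c_{j,i}\big)$ with real coefficients. Define $\Lambda,U,\varphi\in\mathbb R^{J+1}$ by
$$\Lambda_j=\mu_j+\sum_{i=1}^{k_j}\lambda_{j,i},\qquad U_j=\Big(\sum_{i=1}^{k_j}\delta_i^2\lambda_{j,i}^2\Big)^{1/2},\qquad \varphi_j=\langle v,f_j\rangle. \tag{8}$$
Then $\|\varphi\|^2+\|U\|^2\le\|L^\top v\|^2$. Moreover, $\varphi_0=\Lambda_0$ and $\varphi_j=\Lambda_j-\theta_{j-1}\mu_{j-1}$ for $1\le j\le J$. By the Cauchy–Schwarz inequality and Lemma 1(c),
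$$\theta_j|\mu_j|\le\theta_j|\Lambda_j|+\theta_j\Big|\sum_i\lambda_{j,i}\Big|\le\tfrac14|\Lambda_j|+U_j .$$
Hence $\|\Lambda\|\le\|\varphi\|+\frac14\|\Lambda\|+\|U\|$, that is, $\|\Lambda\|\le\frac43(\|\varphi\|+\|U\|)$.

By Lemma 1(b),
$$|\langle v,w_j\rangle|=\Big|\alpha\Lambda_j-\sum_ig_i\lambda_{j,i}\Big|\le\alpha\,(|\Lambda_j|+U_j).$$
The component of $v$ in $X^\perp$ therefore has norm at most
$$\frac\alpha3\big(4\|\varphi\|+7\|U\|\big)\le\frac{\sqrt{65}}3\,\alpha\,\|L^\top v\|\le 3\alpha\,\|L^\top v\| .$$
Since $9\alpha^2=\kappa-1$, the result follows. □

Next, we locate the solution. Set $\tau_j=\theta_j\theta_{j+1}\cdots\theta_J$ for $0\le j\le J$, and $\tau_{J+1}=1$.

**Lemma 3** *There exists $\xi>0$, independent of $N$, of the lengths and of $\mathcal F$, such that (7) belongs to $\mathcal P(\kappa,1)$ and its solution satisfies*
$$\widehat x\in\operatorname{Span}\mathcal F,\qquad\langle\widehat x,f_{J+1}\rangle\ge\tau_0/3. \tag{9}$$

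*Proof.* Let $a_{j,i}=L^\top c_{j,i}$. The polyhedron $\{x\mid\langle a_{j,i},x\rangle\le b_i\text{ for all }(j,i)\}$ contains $0$. The projection of $f_0$ onto it thus has norm at most $1$, and lies within distance $1$ of $f_0$. This projection is therefore $\widehat x$.

The Karush–Kuhn–Tucker conditions for the polyhedron give Assumption 1(ii), and show that $\widehat x\in\operatorname{Span}\mathcal F$. The constraint $\|y\|\le3$ is inactive within distance $1$ of $L\widehat x$, so $V$ is contained in the span of the vectors (6). Lemma 2 then gives Assumption 2.

The vectors $a_{j,i}$ are linearly independent, because each involves an element of $\mathcal F$ (namely $u_{j,i}$ or $f_{j+1}$) that is absent from its predecessors. They span a hyperplane of $\operatorname{Span}(\mathcal F\cap X)$. By (6), a normal vector to this hyperplane is
$$q=\sum_{j=0}^{J+1}\tau_jf_j-\sum_{j=0}^J\sum_{i=1}^{k_j}\frac{\tau_j}{\delta_i}\,u_{j,i}.$$
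Using $\tau_j=\theta_j\tau_{j+1}$, Lemma 1(c) and $\theta_j\le\frac14$, we get
$$\|q\|^2\le\sum_{j=0}^{J+1}\tau_j^2+\sum_{j=0}^J\tau_{j+1}^2\le\frac{32}{15}.$$
Let $t=\tau_0/\|q\|^2$, so that $t>\tau_0/3$. Since $f_0-tq$ is orthogonal to $q$, we can write
$$f_0-tq=\sum_{j=0}^J\Big(\mu_ja_{j,\infty}+\sum_{i=1}^{k_j}\lambda_{j,i}a_{j,i}\Big).$$
The coordinate along $u_{j,i}$ gives $\lambda_{j,i}=t\tau_j/\delta_i^2>0$. With $\Lambda_j$ as in (8) and $\Lambda_{J+1}=0$, the coordinate along $f_{j+1}$ gives $\theta_j\mu_j=\Lambda_{j+1}+t\tau_{j+1}$. By downward induction, every $\mu_j$ is positive.

Now consider the projection of $f_0$ onto the affine space $\{x\mid\langle a_{j,i},x\rangle=b_i\text{ for all }(j,i)\}$. This point and its multipliers are affine functions of $\xi$. At $\xi=0$, the point is $tq$ and all multipliers are positive. For small $\xi>0$ they remain positive, so the point equals $\widehat x$, and its coordinate along $f_{J+1}$ remains at least $\tau_0/3$.

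In the coordinates given by $\mathcal F$, this computation depends only on the lengths. These take finitely many values, so one $\xi$ works for all of them. □

We fix this value of $\xi$ and set
$$B=2+2\delta_1+\alpha,\qquad \eta=\min\Big\{\frac14,\frac{\xi}{4B}\Big\}.$$
For $y\in\mathbb R^{2N}$, let $y^\perp$ be the component of $y$ orthogonal to the whole family $\mathcal F$.

**Corollary 1** *If $x\in X$ satisfies $|\langle x,f_{J+1}\rangle|\le\eta\|x^\perp\|$, then $\|x-\widehat x\|>\tau_0/4$.*

*Proof.* By (9), $\|x^\perp\|\le\|x-\widehat x\|$ and
$$\tau_0/3\le\langle\widehat x-x,f_{J+1}\rangle+\eta\|x^\perp\|\le\tfrac54\|x-\widehat x\|.\qquad\square$$

We come to the screening property. For $1\le i\le k_j$, let $C_{j,i}$ be the set defined by $\|y\|\le3$ and the inequalities of index at most $(j,i)$. It depends only on the lengths $k_0,\dots,k_{j-1}$ and on the vectors
$$f_0,\dots,f_j,\qquad w_0,\dots,w_j,\qquad u_{j',l}\ \text{ with }(j',l)\le(j,i). \tag{10}$$
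Define also
$$\mathcal H_{j,i}=\{u_{j',l}\mid (j',l)\ge(j,i)\}\cup\{f_{j'}\mid j'>j\}\cup\{w_{j'}\mid j'\ge j\}.$$

**Lemma 4** *Let $1\le i\le k_j$, and let $y\in\mathbb R^{2N}$ satisfy*
$$(\forall h\in\mathcal H_{j,i})\quad|\langle y,h\rangle|\le\eta\,\|y^\perp\|. \tag{11}$$
*Then $\operatorname{proj}_C$ and $\operatorname{proj}_{C_{j,i}}$ have the same germ at $y$.*

*Proof.* Let $p=\operatorname{proj}_{C_{j,i}}(y)$. The origin is a Slater point of $C_{j,i}$. The optimality conditions can therefore be written as
$$y=(1+\sigma)(p+\nu),$$
where $\sigma\ge0$ is the multiplier of the ball and $\nu$ is a nonnegative combination of the normals of index at most $(j,i)$. In particular, $\|y^\perp\|=(1+\sigma)\|p^\perp\|\le3(1+\sigma)$. By (11),
$$(\forall h\in\mathcal H_{j,i})\quad|\langle p+\nu,h\rangle|\le3\eta. \tag{12}$$
We show that $p$ strictly satisfies every omitted inequality.

*Later blocks.* Let $j'>j$. Each $c_{j',l}$ is orthogonal to $\nu$. It is also a combination of elements of $\mathcal H_{j,i}$ whose coefficients have absolute sum at most $B$. By (12),
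$$\langle c_{j',l},p\rangle=\langle c_{j',l},p+\nu\rangle\le3\eta B<\xi\le b_l .$$

*Current block.* Let $l>i$ be an index of block $j$, possibly $\infty$, and set $r=c_{j,l}-c_{j,i}$. Then
$$r=s-\delta_iu_{j,i}+(g_i-g_l)\,w_j,$$
where $s=\delta_lu_{j,l}$ if $l$ is finite and $s=-\theta_jf_{j+1}$ otherwise. In both cases $\langle s,\nu\rangle=0$.

Let $\lambda_1,\dots,\lambda_i\ge0$ be the coefficients of $c_{j,1},\dots,c_{j,i}$ in $\nu$. Since $g_i-g_l\ge2\delta_i^2/\alpha$ by (5), Lemma 1(a) yields
$$\langle r,\nu\rangle=-\delta_i^2\lambda_i+(g_i-g_l)\sum_{i'=1}^i(\alpha-g_{i'})\lambda_{i'}\ \ge\ -\delta_i^2\lambda_i+\frac{2\delta_i^2}{\alpha}\cdot\frac\alpha2\,\lambda_i=0 .$$
The vector $r$ is again a combination of elements of $\mathcal H_{j,i}$ whose coefficients have absolute sum at most $B$. Hence
$$\langle c_{j,l},p\rangle=\langle c_{j,i},p\rangle+\langle r,p+\nu\rangle-\langle r,\nu\rangle\le b_i+3\eta B<b_i+\xi\le b_l .$$

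By continuity, $\operatorname{proj}_{C_{j,i}}(y')\in C$ for all $y'$ near $y$. Since $C\subseteq C_{j,i}$, this point equals $\operatorname{proj}_C(y')$. □

### 4.3 Complexity analysis

**Theorem 1** *Let $\kappa\ge2$, $J\ge0$, $d\ge1$ and $0<\varepsilon\le300^{-(J+1)}$.*

(i) *Suppose that $K\le\frac1{25}(J+1)\sqrt\kappa\,\varepsilon^{-1/(2J+2)}$ and $N\ge(d+1)K+J+3$. For every deterministic $(K,J)$-method, there is an instance of the form (7) in $\mathcal P(\kappa,1)$ on which $\|x^{\rm out}-\widehat x\|>\varepsilon$.*

(ii) *Suppose that $K\le\frac1{25}\sqrt\kappa\,\varepsilon^{-1/(2J+2)}$ and $\zeta\in(0,1)$. If $N$ is large enough in terms of $(K,J,d,\kappa,\varepsilon,\zeta)$, then for every randomized $(K,J)$-method there is such an instance on which $\|x^{\rm out}-\widehat x\|>\varepsilon$ with probability at least $1-\zeta$.*

*Proof.* Choose
$$\theta=11\,\varepsilon^{1/(J+1)},\qquad n=\sqrt{\frac{\kappa-1}{27\,\theta}} .$$
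Since $\theta\le11/300<1/27$ and $\kappa\ge2$, (4) holds. Moreover,
$$n\ge\sqrt{\kappa/594}\;\varepsilon^{-1/(2J+2)}>\tfrac1{25}\sqrt\kappa\,\varepsilon^{-1/(2J+2)}.$$
In both parts the lengths will satisfy $\sum_jk_j\le(J+1)n$. As $11>4\exp(1)$, this implies
$$\frac{\tau_0}4=\frac{\theta^{J+1}}4\exp\Big(-\frac1n\sum_{j=0}^Jk_j\Big)\ge\varepsilon. \tag{13}$$
It then suffices to show that Corollary 1 applies to $x^{\rm out}$.

We label the rounds as follows. Round $1$ has label $(0,1)$. If round $k$ has label $(j,i)$, then round $k+1$ has label $(j+1,1)$ when it is an update, and $(j,i+1)$ otherwise. The first entry never exceeds $J$. The subspace $Z_k$ is the same for all rounds with the same first entry.

(i) We construct the instance while the method runs. The length $k_j$ will be the number of rounds with first entry $j$, so that $\sum_jk_j=K\le(J+1)n$.

Fix a unit vector $f_0\in X$, which determines $F$. Suppose that the method has selected $Y_k$, and let $(j,i)$ be the label of this round. If $i=1$, choose $w_j\in X^\perp$, and also $f_j\in X$ when $j\ge1$. In every case, choose $u_{j,i}\in X$. Each new vector is taken to be a unit vector orthogonal to the vectors already chosen and to $Y_1+\dots+Y_k$.

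The lengths $k_0,\dots,k_{j-1}$ and the vectors (10) are now determined. We answer with the germs of $\operatorname{proj}_{C_{j,i}}$. After the last round, we choose the remaining vectors $f_j$ and $w_j$ in the same way, orthogonal also to $x^{\rm out}$. The assumption on $N$ leaves enough room for all these choices.

Consider a round $k$ with label $(j,i)$. Every element of $\mathcal H_{j,i}$ other than $w_j$ was chosen in round $k$ or later, and is thus orthogonal to $Y_k$. The vector $w_j$ was chosen in the round $k'$ with label $(j,1)$. It is orthogonal to $Z_{k'}=Z_k$, which contains $Y_k$.

Hence (11) holds on all of $Y_k$. By Lemma 4, every answer given was the true answer for the final set $C$. Since $\langle x^{\rm out},f_{J+1}\rangle=0$, Corollary 1 and (13) conclude the proof of (i).

(ii) Take $k_j=K$ for all $j$, so that $\sum_jk_j\le(J+1)n$. Fix $f_0$ and generate the two lists
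$$u_{0,1},\dots,u_{0,K},f_1,u_{1,1},\dots,u_{J,K},f_{J+1}\qquad\text{and}\qquad w_0,\dots,w_J$$
independently. Each vector is uniform among the unit vectors of $X$ (respectively $X^\perp$) orthogonal to $f_0$ and to its predecessors. Let $m=(J+1)(K+2)+1$ be the cardinality of $\mathcal F$.

Fix the seed, and consider the auxiliary run in which a round with label $(j,i)$ is answered using $C_{j,i}$. We expose the vectors (10) when this answer is given. At any time, the exposed vectors form initial segments of the two lists, and the choice of the next vectors to expose depends only on those already exposed. Conditionally on the past, each unexposed vector is therefore uniform on the unit sphere of a subspace of dimension at least $N-m$.

Let $S$ be a subspace of dimension at most $dK$ determined by the past, and let $\mathcal U$ be the set of unexposed vectors. We claim that
$$(\forall y\in S)(\forall h\in\mathcal U)\quad|\langle y,h\rangle|\le\eta\|y^\perp\| \tag{14}$$
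fails with conditional probability at most $2mdK/(\eta^2(N-m))$.

To see this, let $S'$ be the projection of $S$ onto the orthogonal complement of the exposed vectors. For $h\in\mathcal U$, the conditional expectation of $\|\operatorname{proj}_{S'}h\|^2$ is at most $dK/(N-m)$. By Markov's inequality, outside an event of the stated probability,
$$\sum_{h\in\mathcal U}\|\operatorname{proj}_{S'}h\|^2\le\frac{\eta^2}2 .$$
In that case, let $y\in S$ and let $y'\in S'$ be its component orthogonal to the exposed vectors. Then
$$\sum_{h\in\mathcal U}\langle y,h\rangle^2\le\frac{\eta^2}2\|y'\|^2,\qquad\|y^\perp\|^2=\|y'\|^2-\sum_{h\in\mathcal U}\langle y,h\rangle^2\ge\frac12\|y'\|^2,$$
which proves (14).

We apply the claim before each answer, with $S=Y_k$ and with $S=Z_k\cap X^\perp$. We apply it once more at the end, with $S=\mathbb Rx^{\rm out}$. Since $m$ and $\eta$ do not depend on $N$, these $2K+1$ events hold together with probability at least $1-\zeta$ when $N$ is large. Assume that they do.

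Let round $k$ have label $(j,i)$, and let $y\in Y_k$. Every element of $\mathcal H_{j,i}\setminus\{w_j\}$ is unexposed before this round, so it satisfies the inequality in (11). For $w_j$, let $k'$ be the round with label $(j,1)$, and let $\widetilde y$ be the component of $y$ in $X^\perp$. Then $\widetilde y\in Z_{k'}\cap X^\perp$, and $w_j$ is unexposed before round $k'$. Thus
$$|\langle y,w_j\rangle|=|\langle\widetilde y,w_j\rangle|\le\eta\|\widetilde y^\perp\|\le\eta\|y^\perp\|.$$

By Lemma 4 and induction on $k$, the auxiliary run coincides with the true run on $C$. The vector $f_{J+1}$ is never exposed, so Corollary 1 and (13) give $\|x^{\rm out}-\widehat x\|>\varepsilon$. Averaging over the seed and applying Fubini's theorem, we obtain a fixed family $\mathcal F$ for which this occurs with probability at least $1-\zeta$. □

The theorem applies to the algorithm that motivated this work.

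**Corollary 2** *Apply P-MMS or P-MMS$^{\rm loc}$ [7, Algorithm 3] to (1), with the single penalty $R=\mathrm d_C^2(L\,\cdot)$ and its curvature $2L^\top L$ [7, Example 2]. Let the penalty parameters, tolerances, warm starts and direction matrices be any deterministic functions of $F$, $L$ and the germs of $R$ at the points visited. Let $\kappa\ge2$, $0<\varepsilon\le1/300$ and $1\le k\le\frac1{75}\sqrt{\kappa/\varepsilon}$. Then there is an instance in $\mathcal P(\kappa,1)$ on which the error after a total of $k$ inner iterations exceeds $\varepsilon$.*

*Proof.* With one penalty, an inner iteration examines $R$ at the current point and at no more than two trial points, the last of which is the next iterate. The first $k$ inner iterations thus form a $(3k,0)$-method with $d=1$. Theorem 1(i) applies. □

**Remark 1**

(i) The difficulty does not come from degeneracy. The instances have a Slater point, and the proof of Lemma 3 shows that the active gradients are independent and that strict complementarity holds.

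(ii) The dimension grows as $\varepsilon$ decreases. Theorem 1 does not exclude fast asymptotic convergence on a fixed problem.

(iii) The set $C$ is treated as a black box with a projection. The theorem does not cover methods that are given its list of inequalities. Nor does it say that every particular set, such as the balls and boxes used in [7], is hard.

## 5 A multiplier method attaining the bound

### 5.1 Description of the algorithm

For $\gamma>0$ and $\lambda\in\mathbb R^P$, define
$$\Phi_{\gamma,\lambda}(x)=F(x)+\frac\gamma2\,\mathrm d_C^2\Big(Lx+\frac\lambda\gamma\Big),$$
together with
$$p(x)=\operatorname{proj}_C\Big(Lx+\frac\lambda\gamma\Big),\qquad\lambda^+(x)=\lambda+\gamma\,(Lx-p(x))\in N_C(p(x)). \tag{15}$$
The function $\Phi_{\gamma,\lambda}$ is $1$-strongly convex. Its gradient $\nabla F+L^\top\lambda^+$ is $(\beta+\gamma)$-Lipschitz and costs one projection.

The inner solver relies on two known results. Let $\Phi$ be convex, with an $\ell$-Lipschitz gradient and a minimizer $x^*$. From $x$, $M$ steps of the accelerated gradient method produce $x'$ such that [1, Theorem 4.4]
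$$\Phi(x')-\Phi(x^*)\le\frac{2\ell\|x-x^*\|^2}{(M+1)^2}.$$
From $x'$, $M$ steps of the OGM-G method of Kim and Fessler produce $x''$ such that [12, Theorem 6.1]
$$\|\nabla\Phi(x'')\|^2\le\frac{4\ell\,(\Phi(x')-\Phi(x^*))}{(M+1)^2}.$$
Following [16], we chain the two and write $x''=\mathrm{AG}(\Phi,x,M)$. This uses $2M$ gradients, and
$$\|\nabla\Phi(x'')\|\le\frac{\sqrt8\,\ell}{(M+1)^2}\,\|x-x^*\|. \tag{16}$$

**Algorithm 1.** Inputs: integers $J\ge0$ and $T\ge1$.

1. Set $x=\operatorname{argmin}F$ and $\lambda=0$.
2. For $j=0,\dots,J$:
   - For $t=1,\dots,T$, set $\gamma_t=4^t\beta\kappa$ and $M_t=\lfloor8\sqrt{\beta\gamma_t}\rfloor$, and replace $x$ by $\mathrm{AG}(\Phi_{\gamma_t,\lambda},x,M_t)$.
   - Replace $\lambda$ by $\lambda^+(x)$, computed from (15) with $\gamma=\gamma_T$.
3. Return $x$.

### 5.2 Convergence analysis

The next lemma is an inexact version, under Assumption 2, of the classical contraction estimate for multipliers [3,20].

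**Lemma 5** *Suppose that Assumptions 1 and 2 hold. Let $E\in(0,1]$, $\|\lambda-\widehat\lambda\|\le\sqrt\kappa\,E$ and $\gamma\ge4\beta\kappa$. Set $\rho=\beta\kappa E/\gamma$, and let $x_\gamma$ be the minimizer of $\Phi_{\gamma,\lambda}$. Then:*

(i) $\|x_\gamma-\widehat x\|\le\|\nabla F(x_\gamma)-\nabla F(\widehat x)\|\le\rho$.

(ii) *If $\|\nabla\Phi_{\gamma,\lambda}(x)\|\le\rho/(2\beta)$, then $\|x-\widehat x\|\le2\rho$ and $\|\lambda^+(x)-\widehat\lambda\|\le2\sqrt\kappa\,\rho$.*

*Proof.* By (3), $\|\widehat\lambda\|\le\sqrt\kappa\,\|\nabla F(\widehat x)\|\le\sqrt\kappa$. Hence $\|\lambda\|/\gamma\le\frac12$. Since the projection is nonexpansive, $\|p(x)-L\widehat x\|\le\|x-\widehat x\|+\frac12$. It follows that
$$\|x-\widehat x\|\le\tfrac12\quad\Longrightarrow\quad\lambda^+(x)-\widehat\lambda\in V. \tag{17}$$

(i) Set $v=\lambda^+(x_\gamma)-\widehat\lambda$, $\Delta=x_\gamma-\widehat x$ and $G=\nabla F(x_\gamma)-\nabla F(\widehat x)=-L^\top v$. By monotonicity of $N_C$,
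$$0\le\langle v,p(x_\gamma)-L\widehat x\rangle=-\langle G,\Delta\rangle+\frac1\gamma\langle v,\lambda-\widehat\lambda-v\rangle,$$
so that
$$\langle G,\Delta\rangle\le\frac1\gamma\big(\sqrt\kappa\,E\,\|v\|-\|v\|^2\big). \tag{18}$$
Strong convexity and (18) first give $\|\Delta\|^2\le\kappa E^2/(4\gamma)\le1/16$. By (17) and (3), we then have $\|v\|\le\sqrt\kappa\|G\|$. Cocoercivity of $\nabla F$ and (18) now yield $\|G\|^2/\beta\le\kappa E\|G\|/\gamma$, that is, $\|G\|\le\rho$. Finally, $\|\Delta\|\le\|G\|$ by strong convexity.

(ii) Strong convexity of $\Phi_{\gamma,\lambda}$ gives $\|x-x_\gamma\|\le\rho/(2\beta)$. Thus $\|x-\widehat x\|\le2\rho\le\frac12$. In addition,
$$L^\top\big(\lambda^+(x)-\widehat\lambda\big)=\nabla\Phi_{\gamma,\lambda}(x)-\big(\nabla F(x)-\nabla F(x_\gamma)\big)-G$$
has norm at most $\rho/2+\rho/2+\rho$. We conclude with (17) and (3). □

**Theorem 2** *Let $J\ge0$ and $\varepsilon\in(0,1]$, and let $T$ be the least integer such that $4^T\ge2\varepsilon^{-1/(J+1)}$. On every instance in $\mathcal P(\kappa,\beta)$, Algorithm 1 returns a point within distance $\varepsilon$ of $\widehat x$. It makes at most $J$ multiplier updates in the sense of Definition 1, and computes at most*
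$$91\,\beta\,(J+1)\sqrt\kappa\;\varepsilon^{-1/(2J+2)}$$
*projections.*

*Proof.* Let $E_j=(2\cdot4^{-T})^j$. We show that, after $j$ outer iterations,
$$\|x-\widehat x\|\le E_j,\qquad\|\lambda-\widehat\lambda\|\le\sqrt\kappa\,E_j. \tag{19}$$
This holds for $j=0$ by Assumptions 1 and 2.

Assume (19), and set $\rho_t=4^{-t}E_j$. Suppose that $\|x-\widehat x\|\le2\rho_{t-1}$ before inner iteration $t$, which is true for $t=1$. By Lemma 5(i),
$$\|x-x_{\gamma_t}\|\le2\rho_{t-1}+\rho_t=9\rho_t .$$
We have $\beta+\gamma_t\le\frac54\gamma_t$ and $(M_t+1)^2\ge64\beta\gamma_t$. By (16), the gradient of $\Phi_{\gamma_t,\lambda}$ at the new point has norm at most
$$\frac{\sqrt8\cdot\frac54\cdot9}{64\,\beta}\,\rho_t\le\frac{\rho_t}{2\beta}.$$
By Lemma 5(ii), the new point lies within $2\rho_t$ of $\widehat x$. At $t=T$, the same lemma also bounds the error of the new multiplier by $2\sqrt\kappa\,\rho_T$. This is (19) for $j+1$. The final error is thus at most $E_{J+1}\le\varepsilon$.

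During an outer iteration, all projected points lie in $\operatorname{ran}L+\mathbb R\lambda$, and $\lambda=0$ during the first one. Hence there are at most $J$ updates. Each outer iteration computes
$$1+2\sum_{t=1}^TM_t\le1+32\beta\sqrt\kappa\,(2^T-1)\le32\beta\sqrt\kappa\,2^T$$
projections. Since $2^T\le\sqrt8\,\varepsilon^{-1/(2J+2)}$ and $32\sqrt8<91$, the bound follows. □

### 5.3 The optimal trade-off

Let $K_J(\varepsilon)$ be the least $K$ for which some deterministic $(K,J)$-method has error at most $\varepsilon$ on all of $\mathcal P(\kappa,\beta)$. Since $\mathcal P(\kappa,1)\subseteq\mathcal P(\kappa,\beta)$, Theorems 1 and 2 give our main result.

**Theorem 3** *For all $\kappa\ge2$, $\beta\ge1$, $d\ge1$, $J\ge0$ and $0<\varepsilon\le300^{-(J+1)}$,*
$$\frac1{25}\ <\ \frac{K_J(\varepsilon)}{(J+1)\sqrt\kappa\;\varepsilon^{-1/(2J+2)}}\ \le\ 91\,\beta .$$

This also determines how many updates a linear rate requires.

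**Corollary 3** *Let $\kappa\ge2$, $\varepsilon\in(0,1)$ and $A\ge1$. If $K_J(\varepsilon)\le A\sqrt\kappa\,\ln(1/\varepsilon)$, then*
$$J+1\ \ge\ \frac{\ln(1/\varepsilon)}{4\ln(50A)}.$$
*Conversely, $K_J(\varepsilon)\le151\,\beta\sqrt\kappa\,\lceil\ln(1/\varepsilon)\rceil$ when $J+1=\lceil\ln(1/\varepsilon)\rceil$.*

*Proof.* Let $\omega=\ln(1/\varepsilon)/(J+1)$. We must show that $\omega\le4\ln(50A)$. This is clear if $\omega<\ln300$. Otherwise, Theorem 3 gives
$$\exp(\omega/2)\le25A\omega\le50A\exp(\omega/4),$$
which is the required inequality. The converse follows from Theorem 2, as $91\exp(1/2)<151$. □

In particular, for fixed $\kappa\ge2$, a deterministic method needs at least of the order of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ updates to have a worst-case cost polynomial in $\log(1/\varepsilon)$.

## 6 Conclusion

We have determined the worst-case trade-off between projections and multiplier updates for regular, strongly convex problems of unrestricted dimension, when the constraint set is known only through its projection. Without updates, the cost of order $\sqrt{\kappa/\varepsilon}$ cannot be reduced by subspace searches, higher derivatives, extrapolation or randomization. For deterministic methods with $J+1\le\log_{300}(1/\varepsilon)$, an accelerated method of multipliers is optimal up to a factor depending only on $\beta$.

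Several questions remain open. We have not found the optimal dependence on $\beta$, nor whether randomization can remove the factor $J+1$. It would also be useful to know whether the separation occurs for specific constraints of image recovery, such as the total variation ball.

## Appendix: proof of Lemma 1

*Proof.* Comparison with an integral gives $\sum_{l\ge1}\exp(-2l/n)\le n/2$. Since $n\ge1$, it follows that $\sum_{l\ge0}\exp(-2l/n)\le3n/2$. From (5), we obtain
$$g_i\le\frac{3n}\alpha\,\delta_i^2,\qquad\sum_{l\ge1}\delta_l^2\le n^2\theta^2 .$$

(a) Using $\delta_i^2\le2n\theta^2$, $3n^2\theta\le\alpha^2$ and $\theta\le\frac14$, we get $g_i\le6n^2\theta^2/\alpha\le2\theta\alpha\le\alpha/2$.

(b) We have
$$\sum_{l\ge1}\frac{g_l^2}{\delta_l^2}\le\frac{9n^2}{\alpha^2}\sum_{l\ge1}\delta_l^2\le\frac{(3n^2\theta)^2}{\alpha^2}\le\alpha^2 .$$

(c) We have
$$\theta_j^2\sum_{l=1}^{k_j}\frac1{\delta_l^2}=\frac1{2n}\sum_{l=1}^{k_j}\exp\Big(-\frac{2(k_j-l)}n\Big)\le\frac34 .\qquad\square$$
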